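# When Is ϕ-Divergence-Risk Robustness to a Wrong Markov Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Risk-sensitive reinforcement learning (RL) with ϕ-Divergence-Risk (PhiD-R) is often interpreted as robust RL with uncertain transition probabilities. However, the worst-case trajectory law in the dual representation of PhiD-R need not come from any transition matrix. We determine when the interpretation is nevertheless correct up to a constant. Let $L(s)=\phi(e^s)/(se^s)$. For every finite convex ϕ, Markov models in the divergence ball attain a fixed fraction of the risk premium on all episodic problems if and only if $L(v)=O(L(u))$ for large $u,v$ with $v\le u^2$. For ϕ quadratic near 1, the same condition characterizes the divergences that Markovian projection increases by at most a constant factor. It admits $x\log x\,(\log\log x)^b$ for every $b\ge0$ and excludes $x(\log x)^{1+\epsilon}$. For horizon $T$ and nonnegative costs, the largest ratio of risk to robust cost is $\Theta(\sqrt T)$ for the χ²-divergence, $\Theta(T)$ for total variation and squared Hellinger distance, and $\Theta(\min\{T,1/(1-\alpha)\})$ for Conditional Value-at-Risk at level α.

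**Index Terms**—risk-sensitive RL, robust MDP, ϕ-divergence, Markovian projection, chain rule

## I. INTRODUCTION

A policy with low expected cost can fail because a rare and expensive trajectory occurs, or because the transition probabilities used to design it are wrong. Risk-sensitive RL addresses the first danger and robust RL the second. One attraction of coherent risk measures is that they appear to address both, since each is a worst-case expectation over a set of probability laws.

Ni and Lai [1] develop a policy gradient method for PhiD-R, the coherent risk measure whose set of laws is a ϕ-divergence ball [2]. Among their motivations is an equivalence between PhiD-R RL and robust RL with ϕ-divergence uncertainty in the transitions, which they propose for further exploration. The precedent is Proposition 1 of Chow, Tamar, Mannor and Pavone [3]. It identifies the Conditional Value-at-Risk (CVaR) of the total cost with the largest expected cost over perturbed transition matrices, subject to a budget along each trajectory.

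One direction is immediate: PhiD-R bounds the expected cost of every Markov model in the ball. But the ball also contains laws whose transitions depend on the entire past. A decision-maker who doubts only the entries of the transition matrix has no reason to insure against those laws. This leads to the following question.

*For which divergences does PhiD-R measure the damage that a wrong Markov model can do, and how large is the discrepancy for the others?*

Theorem 1 answers the first part with a necessary and sufficient growth condition on ϕ. When the condition holds, PhiD-R lies between the robust costs at radii $\beta$ and $C\beta$. The constant $C$ is independent of the states, horizon, costs and radius. The proof rests on a new inequality for Markovian projection, which replaces a trajectory law by the Markov chain with the same expected transition counts.

Theorem 2 answers the second part for every divergence considered in [1], with matching upper and lower bounds. It also shows that [3, Proposition 1] is false as stated. That proposition is correct if the perturbations may depend on the whole history.

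Several lines of work are related. Rectangular robust Markov decision processes (MDPs) constrain each transition row separately [4], [5], and correspond to nested risk measures [6]. The exact connection between entropic risk and the Kullback–Leibler (KL) divergence is known [6], and entropic risk underlies planning with Entropic Value-at-Risk (EVaR) [7]. Hau et al. [8] and Godbout and Durand [9] show that the dynamic program of [3] can fail to optimize CVaR. The discrepancy studied here is different, since it already occurs with a single action.

Markovian projection goes back to Derman and Strauch [10] and, for diffusions, to Gyöngy [11]. Its variational properties under KL are used, for example, in bridge matching [12]. Exact product and chain rules are known to single out KL [13], [14], and Jayram [15] proved an approximate chain rule for Hellinger distance. We know of no earlier characterization of the divergences under which the projection is bounded. Our proofs use Garsia's stopping argument [16] and the electrical description of birth–death chains [17].

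Section II gives background, and Section III states the problem. Section IV presents the characterization, Section V treats the standard divergences, and Section VI concludes. Full proofs are in the appendices.

## II. PRELIMINARIES

### A. Episodic Chains

An *episodic chain* has a finite state space, an initial state $x_0$, a terminal state $\dagger$, and a transition matrix $P$ under which $\dagger$ is reached almost surely from every state. A trajectory is $\xi=(x_0,\dots,x_\tau)$, where $\tau$ is the first visit to $\dagger$. Given real costs $c(x,y)$, its total cost is
$$J=\sum_{t<\tau}c(x_t,x_{t+1}).$$
We use one letter for a transition matrix and its trajectory law.

A chain has *horizon $T$* if $\tau=T$ always and the state records the time. This includes finite-horizon problems with time-dependent transitions. A discount factor can be absorbed into the costs.

A *law* means a distribution $Q\ll P$ on trajectories with $\mathbb E_Q\tau<\infty$. We write $\mathcal F_t=\sigma(x_0,\dots,x_t)$, and $Q_t$ for the conditional distribution of $x_{t+1}$ given $\mathcal F_t$. A *Markov model* is a law generated by a transition matrix on the same states.

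### B. ϕ-Divergence-Risk

Let ϕ be closed and convex with $\phi\ge\phi(1)=0$. For the functions considered here, nonnegativity can be arranged by subtracting a multiple of $x-1$, which leaves the divergence unchanged. Following [1], [2], define
$$D_\phi(Q,P)=\mathbb E_P\,\phi(dQ/dP),\qquad \rho_\beta(J)=\sup\{\mathbb E_QJ: D_\phi(Q,P)\le\beta\}.$$
The function $\phi_{\rm KL}(x)=x\log x-x+1$ gives $D_{\rm KL}$ and EVaR. The function equal to $0$ on $[0,1/(1-\alpha)]$ and $+\infty$ elsewhere gives CVaR.

### C. Markovian Projection

For a law $Q$, let $\mu(x,y)$ be the expected number of transitions from $x$ to $y$, and let $\mu(x)=\sum_y\mu(x,y)$. The *Markovian projection* of $Q$ is
$$Q^{\rm M}(y|x)=\mu(x,y)/\mu(x),$$
with $Q^{\rm M}(\cdot|x)=P(\cdot|x)$ when $\mu(x)=0$. The following facts are classical. A proof is included in Appendix D.

**Lemma 1.** *The projection $M=Q^{\rm M}$ is a Markov model with the same expected transition counts as $Q$. Moreover,*
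$$D_{\rm KL}(Q,P)=D_{\rm KL}(Q,M)+D_{\rm KL}(M,P).$$

## III. PROBLEM STATEMENT

The *robust cost* at radius β is
$$R_\beta(J)=\sup\{\mathbb E_MJ: M\text{ is a Markov model},\ D_\phi(M,P)\le\beta\}.$$
Clearly $\mathbb E_PJ\le R_\beta(J)\le\rho_\beta(J)$. We ask when the second inequality can be reversed up to a constant.

In an MDP, each terminating stationary policy π induces an episodic chain, and hence values $\rho_\beta(\pi)$ and $R_\beta(\pi)$. For deterministic π, the Markov models are exactly the perturbations of the transition kernel. For randomized π, we insert state–action pairs as intermediate states. A model may then perturb the action probabilities too, as the dual representation in [1] does. Our counterexamples involve no actions, so they do not depend on this convention.

**Assumption 1.** ϕ is finite on $[0,\infty)$ and is not identically zero.

**Assumption 2.** On $[0,2]$, $\phi(x)$ lies between two positive multiples of $(x-1)^2$.

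Under Assumption 1, a positive second derivative at 1 implies Assumption 2. Define
$$\psi(s)=e^{-s}\phi(e^s),\qquad L(s)=\psi(s)/s,\qquad \bar\beta=\phi(0)+\lim_{s\to\infty}\psi(s).$$
By convexity, ψ is nondecreasing on $[0,\infty)$. Every law has divergence at most $\bar\beta$, so the radii of interest are $0<\beta<\bar\beta$.

## IV. CHARACTERIZATION OF THE EQUIVALENCE

**Theorem 1.** *Under Assumption 1, fix $\beta\in(0,\bar\beta)$. The following are equivalent.*

*(a) There are constants $A,s_0$ such that*
$$0<L(v)\le A\,L(u)\quad\text{whenever } u,v\ge s_0\text{ and } v\le u^2.\tag{1}$$

*(b) There is $C<\infty$ such that, for all episodic chains and costs,*
$$\rho_\beta(J)-\mathbb E_PJ\le C\,\big(R_\beta(J)-\mathbb E_PJ\big).$$

*If Assumption 2 also holds, they are equivalent to each of the following.*

*(c) There is $C<\infty$ such that $\rho_b(J)\le R_{Cb}(J)$ for all episodic chains, costs and radii $b>0$.*

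*(d) There is $C<\infty$ such that, for all episodic chains and laws $Q$,*
$$D_\phi(Q^{\rm M},P)\le C\,D_\phi(Q,P).\tag{2}$$

*(e) Inequality (2) holds on all finite-horizon chains, with $C$ independent of the chain and horizon.*

A function growing like $x(\log x)^a(\log\log x)^b$ satisfies (1) exactly when $a=1$ and $b\ge0$. The square in (1) comes from the following inequality.

**Lemma 2.** *(Hitting Inequality) Let $M=Q^{\rm M}$, and let $E$ be the event that the trajectory visits a given set of nonterminal states. Then*
$$Q(E)\le M(E)+\sqrt{8\,M(E)\,D_{\rm KL}(Q,M)}.$$

For an arbitrary rare event, bounded KL divergence gives only $Q(E)=O(1/\log(1/M(E)))$. For hitting events, equality of the transition counts improves this to a square root.

*Proof Sketch of Theorem 1.* For sufficiency, we compare $D_\phi$ with a moment of the information accumulated along the trajectory. Projection reduces the average information at each state, but it can concentrate information on a few trajectories. Those trajectories visit states from which much more information is expected. Lemma 2 shows that such states are rarely visited under $Q$ as well.

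For necessity, a chain with one loop forces $L$ to be essentially nondecreasing. A corridor of length $n$ then limits its growth. A law with memory can walk to the far end and back in $O(n)$ steps, whereas a profitable Markov model must produce trajectories of length at least of order $n^2$. Appendices A and B give the details.

Exact equality is more restrictive. The next statement follows from a product argument of the kind used in [13], [14].

**Proposition 1.** *Let ϕ satisfy Assumption 1, be strictly convex, and be differentiable on $(0,\infty)$. Fix $\beta\in(0,\bar\beta)$. Then $\rho_\beta=R_\beta$ for all episodic chains and costs if and only if ϕ is a positive multiple of $\phi_{\rm KL}$.*

Theorem 1 gives the following guarantee for risk-optimal policies.

**Corollary 1.** *Suppose Assumptions 1 and 2 and condition (1) hold. There is $C=C(\phi)$ such that any minimizer $\hat\pi$ of $\rho_\beta$ over a class Π of terminating stationary policies satisfies*
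$$R_\beta(\hat\pi)\le\inf_{\pi\in\Pi}R_{C\beta}(\pi).$$
*For nonnegative costs, also $R_\beta(\hat\pi)\le C\inf_{\pi\in\Pi}R_\beta(\pi)$.*

*Proof.* We have $R_\beta(\hat\pi)\le\rho_\beta(\hat\pi)\le\rho_\beta(\pi)$. Apply (c) and (b), which Appendix A proves with one constant $C(\phi)\ge1$. ∎

The result is constructive. Given a worst-case law $Q$ for PhiD-R, normalize the transition counts of $(1-1/C)P+Q/C$. The resulting Markov model lies in the ball and attains a fraction $1/C$ of the risk premium.

## V. THE STANDARD DIVERGENCES

We now take a finite horizon and nonnegative costs, as in [1]. Let $G_T$ be the supremum of $\rho_\beta(J)/R_\beta(J)$ over chains of horizon $T\ge2$ with nonnegative costs and $\mathbb E_PJ>0$. Here a Markov model may use a different matrix at every time, as in [3].

**Theorem 2.** *(Dependence on the Horizon)*

1. *For CVaR, put $\eta=1/(1-\alpha)$ and $n=\lfloor T/2\rfloor$. Then*
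$$\frac{n\eta}{n+\eta-1}\le G_T\le\min\{T,\eta\}.$$
2. *Under Assumption 1, if $\phi(x)=O(x)$ as $x\to\infty$ and $0<\beta<\bar\beta$, then $G_T=\Theta(T)$.*
3. *Under Assumption 1, if $\phi(x)=\Theta(x^p)$ as $x\to\infty$, with $p>1$ and $\beta>0$, then $G_T=\Theta(T^{1-1/p})$.*

*The implicit constants depend only on ϕ and β.*

TABLE I: Largest ratio of PhiD-R to robust cost.

| Divergence | $G_T$ |
|---|---|
| Radon–Nikodym bound (CVaR) | $\Theta(\min\{T,1/(1-\alpha)\})$ |
| KL (EVaR) | $1$ |
| χ² | $\Theta(\sqrt T)$ |
| Squared Hellinger, total variation | $\Theta(T)$ |

For CVaR, $R_\beta$ maximizes over transition matrices whose likelihood ratio is at most η on every trajectory. This is the budget in [3, Proposition 1], which asserts equality with CVaR. Part 1 gives $G_T>1$ whenever $T\ge4$ and $\eta>1$. It also gives $G_T\to\eta$, the same worst-case factor obtained by comparing CVaR with the nominal mean.

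The discrepancy affects the choice of policy. Offer an agent a choice between a nearly extremal chain and a sure cost just below that chain's risk. The PhiD-R minimizer takes the sure cost, and its robust cost is then nearly $G_T$ times that of the other action.

## VI. CONCLUSION

PhiD-R always bounds the cost of Markov model error. For finite ϕ, the bound is tight up to a constant fraction of the risk premium exactly when (1) holds. Among the divergences used in [1], only KL gives such an equivalence, and Theorem 2 quantifies the failure of the others.

Our proof that (b) implies (a) uses loops and costs of both signs. We have not determined $G_T$ for every ϕ outside condition (1) and the families in Theorem 2.

## APPENDIX A
## PROOF OF THEOREM 1: SUFFICIENCY

In Appendices A and D, $\lesssim$ and $\asymp$ hide constants depending only on ϕ. Subsections A–C use Assumptions 1 and 2.

### A. Preparation

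Assume (1), with $s_0\ge2$. Put
$$\ell(s)=\max\{L(v):s_0\le v\le\max(s,s_0)\},\qquad\Psi(s)=\int_0^s\ell(v)\,dv.$$
The function ℓ is positive, continuous, nondecreasing and constant on $[0,2]$. By (1), $\ell\asymp L$ on $[s_0,\infty)$, and $\ell(s^2)\le A\ell(s)$ for all $s\ge0$.

Iterating the last inequality shows that ℓ grows at most like a power of $\log s$. In particular, $\ell(s)\lesssim1+s^{1/8}$. Since $\lambda a\le\max(\lambda,a)^2$,
$$\ell(\lambda a)\le A(\ell(\lambda)+\ell(a))\lesssim(1+\lambda)\ell(a)\qquad(\lambda,a\ge0).$$
Consequently $\Psi(s)\asymp s\ell(s)$, $\Psi(2s)\lesssim\Psi(s)$, and
$$\ell(a+b)\lesssim\ell(a)+\ell(b),\qquad \mathbb E\,\ell(X)\lesssim\ell(\mathbb EX)\quad(X\ge0).\tag{3}$$

We also have
$$a\,\ell(b)\lesssim\Psi(a)+b^{3/8}\mathbf 1\{b>1\}\qquad(a,b\ge0).\tag{4}$$
Indeed, if $b\le\max(1,a^4)$ then $\ell(b)\le A^2\ell(a)$. Otherwise $b>1$ and $a<b^{1/4}$.

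Finally, the two assumptions give, for both $i=1$ and $i=2$,
$$\phi(x)\asymp\phi_{\rm KL}(x)+x\Psi(\log x)\mathbf 1\{x>e^i\}.\tag{5}$$

For a law $Q$ and $t<\tau$, define
$$r_t=\frac{Q_t(x_{t+1})}{P(x_{t+1}|x_t)},\qquad k_t=D_{\rm KL}(Q_t,P(\cdot|x_t)),\qquad j_t=(\log r_t-1)^+.$$
Set $k_t=j_t=0$ for all other $t$, and let $B^Q=\sum_t(k_t+j_t)$. Since $r(\log r-1)^+\le\phi_{\rm KL}(r)$, the chain rule for KL gives
$$\mathbb E_Q[j_t|\mathcal F_t]\le k_t,\qquad D_{\rm KL}(Q,P)\le\mathbb E_QB^Q\le2D_{\rm KL}(Q,P).\tag{6}$$

Lemma 3 in Appendix D shows that, whenever $D_{\rm KL}(Q,P)<\infty$,
$$D_\phi(Q,P)\asymp\mathbb E_Q\Psi(B^Q).\tag{7}$$

### B. (a) Implies (d)

We may assume $D_\phi(Q,P)<\infty$. Write $M=Q^{\rm M}$ and $d=D_{\rm KL}(Q,P)$. By (5), $d\lesssim D_\phi(Q,P)$.

For the law $M$, the increment $k_t$ is a function of $x_t$, and $j_t$ is a function of $(x_t,x_{t+1})$. Let $U(x)$ be the expected sum of these increments when $M$ starts at $x$. Set $U(\dagger)=0$ and $U^*=\max_tU(x_t)$.

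*Step 1: Reduction to an additive quantity.* For nonnegative numbers $b_i$, monotonicity of ℓ gives
$$\Psi\Big(\sum_ib_i\Big)\le\sum_ib_i\,\ell\Big(\sum_{m\ge i}b_m\Big).$$
Apply this to $k_0,j_0,k_1,j_1,\dots$. Condition the term containing $k_t$ on $\mathcal F_t$, and the term containing $j_t$ on $\mathcal F_{t+1}$. By (3) and the Markov property,
$$\mathbb E_M\Psi(B^M)\lesssim\mathbb E_M\sum_{t<\tau}\big[k_t\ell(U(x_t))+j_t\ell(U(x_{t+1}))+\Psi(j_t)\big].\tag{8}$$

*Step 2: Transfer to $Q$.* The row $M(\cdot|x)$ is the average of $Q(\cdot|h)$ over histories $h$ ending at $x$, with weights $Q(h)/\mu(x)$. Thus, for convex $f$ and $P(y|x)>0$,
$$\mu(x)\,f\!\left(\frac{M(y|x)}{P(y|x)}\right)\le\sum_{h\text{ ending at }x}Q(h)\,f\!\left(\frac{Q(y|h)}{P(y|x)}\right).$$

Use the three functions $\phi_{\rm KL}(r)$, $r(\log r-1)^+$ and $r\Psi((\log r-1)^+)$. The last two are convex because $rF(\log r)$ is convex whenever $F$ is convex and nondecreasing. Multiply the three inequalities by $P(y|x)\ell(U(x))$, $P(y|x)\ell(U(y))$ and $P(y|x)$, respectively, and sum over $x,y$.

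This bounds the right side of (8) by the same expression under $Q$, with the increments of $Q$ and the same function $U$. Since Ψ is superadditive, (4) now yields
$$\begin{aligned}\mathbb E_M\Psi(B^M)&\lesssim\mathbb E_Q[B^Q\ell(U^*)]+\mathbb E_Q\Psi(B^Q)\\&\lesssim\mathbb E_Q\Psi(B^Q)+\mathbb E_Q[(U^*)^{3/8};U^*>1].\end{aligned}\tag{9}$$

*Step 3: The hitting estimate.* Stop $M$ on its first visit to $\{U>\lambda\}$. By (6) and Lemma 1,
$$\lambda\, M(U^*>\lambda)\le\mathbb E_MB^M\le2d.$$
Lemma 1 also gives $D_{\rm KL}(Q,M)\le d$. Hence Lemma 2 implies, for $\lambda\ge1$,
$$Q(U^*>\lambda)\le\frac{2d}{\lambda}+\frac{4d}{\sqrt\lambda}\le\frac{6d}{\sqrt\lambda}.$$
Because $3/8<1/2$, the last term of (9) is $O(d)$. Applying (7) to $M$ and to $Q$ proves (2). ∎

### C. (d) Implies (c), and (c) Implies (b)

By Lemma 1, $\mathbb E_{Q^{\rm M}}J=\mathbb E_QJ$. Thus (d) implies (c).

Assume (c), with $C\ge1$. If $D_\phi(Q,P)\le\beta$, then $(1-1/C)P+Q/C$ has divergence at most $\beta/C$ by convexity. Therefore
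$$\rho_\beta(J)-\mathbb E_PJ\le C(\rho_{\beta/C}(J)-\mathbb E_PJ)\le C(R_\beta(J)-\mathbb E_PJ).\qquad∎$$

### D. (a) Implies (b) Without Assumption 2

Let $\tilde\phi(x)=\phi_{\rm KL}(x)+\phi(\max(x,2))-\phi(2)$. This function is convex and satisfies both assumptions and (1). Moreover,
$$\tilde\phi\lesssim1+\phi,\qquad\phi(x)\lesssim|x-1|+\tilde\phi(x).$$

Suppose $D_\phi(Q,P)\le\beta$, and let $M$ be the projection of $(1-\theta)P+\theta Q$. Inequality (2) for $\tilde\phi$ gives $D_{\tilde\phi}(M,P)\lesssim\theta(1+\beta)$. By Pinsker's inequality,
$$D_\phi(M,P)\lesssim\sqrt{\theta(1+\beta)}+\theta(1+\beta).$$
So $D_\phi(M,P)\le\beta$ for some $\theta=\theta(\phi,\beta)>0$, and (b) holds with $C=1/\theta$. ∎

## APPENDIX B
## PROOF OF THEOREM 1: NECESSITY

We use two elementary estimates. First, Jensen's inequality gives
$$D_\phi(Q,P)\ge a\psi(s)\quad\text{if } Q(E)\ge a\ge e^sP(E),\ s\ge0.\tag{10}$$
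Applied to an event and its complement, it also gives
$$Q_n(E_n)\to1,\ P_n(E_n)\to0\quad\Longrightarrow\quad\liminf_n D_\phi(Q_n,P_n)\ge\bar\beta.\tag{11}$$

Second, for a trajectory ξ with $P(\xi)>0$, the law $Q=(1-\theta)P+\theta\delta_\xi$ satisfies
$$D_\phi(Q,P)\le\theta\phi(0)+\theta\psi\big(\log(1/P(\xi))\big),\tag{12}$$
$$D_\phi(Q,P)\le\theta\phi(0)+2\theta\psi\big(\log(2\theta/P(\xi))\big)\quad\text{if }\theta\ge P(\xi).\tag{13}$$
Inequality (12) is convexity. For (13), the density equals $1-\theta$ away from ξ and lies in $[1,2\theta/P(\xi)]$ at ξ.

In Subsections A–C, assume (b) with constant $C\ge1$.

### A. A Single Loop

Consider one state that returns to itself with probability $\epsilon\le1/2$ and otherwise terminates. Let $J$ count the returns, so $\mathbb E_PJ\le1$. A Markov model is a return probability $r<1$, and its expected cost is $r/(1-r)$.

Suppose ψ is bounded. Then (12), with $\theta=\beta/\bar\beta$ and arbitrarily long trajectories, gives $\rho_\beta(J)=\infty$. By (11), the feasible values of $r$ are bounded away from 1, so $R_\beta(J)<\infty$. This contradicts (b). Hence $\psi(s)\to\infty$.

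For large $v$, choose
$$\epsilon=e^{-K(v)},\qquad K(v)=v+\log(\psi(v)/\beta).$$
By (10), every feasible $r$ is at most $\beta/\psi(v)\le1/2$. Thus $R_\beta(J)\le2\beta/\psi(v)$.

Given $w\ge4K(v)$, let ξ have $\lfloor w/K(v)\rfloor-1$ returns. Then $P(\xi)\ge e^{-w}$ and $J(\xi)-\mathbb E_PJ\ge w/(4K(v))$. By (12), the weight $\theta=\beta/(2\psi(w))$ is feasible. The risk premium is therefore at least $\beta/(8K(v)L(w))$, and (b) gives
$$\psi(v)\le16C\,K(v)L(w)\qquad\text{for all } w\ge4K(v).\tag{14}$$

### B. A Corridor

Take states $x_0,1,\dots,n$, and regard $\dagger$ as level 0. From $x_0$ the chain enters level 1 with probability
$$\epsilon=\frac{\beta}{3\psi(4n)},$$
and otherwise terminates. From each positive level it moves down with probability $3/4$. With probability $1/4$ it moves up, or stays if it is at level $n$. Throughout, $n$ is large.

Let $N$ count visits to level $n$, and let $N'$ count visits to levels $1,\dots,n-1$. Set $J=N-N'/4$. The level has drift at most $-1/2$, so $|\mathbb E_PJ|\le\mathbb E_P(N+N')\le2\epsilon$.

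*A law with memory.* Let ξ go straight up, visit level $n$ exactly $n$ times, and go straight down. Then $J(\xi)\ge n/2$ and $P(\xi)=16\epsilon(3/64)^n$. By (13), the weight $\theta=\epsilon$ gives divergence at most $\epsilon\phi(0)+2\epsilon\psi(4n)\le\beta$. The risk premium is thus at least $\epsilon(n/2-2)$.

By (b), some Markov model $M$ in the ball has $\mathbb E_MJ\ge\epsilon n/(4C)$. Writing $y=\mathbb E_MN$, we obtain
$$y\ge\frac{\epsilon n}{4C},\qquad\mathbb E_MN'\le4y.\tag{15}$$

*The probability that $M$ reaches the end.* For $1\le i<n$, let $m_i>0$ be the expected number of moves from $i$ to $i+1$ under $M$. Let $m_0$ be the probability of entering level 1. Every trajectory terminates, so $m_i$ is also the expected number of moves from $i+1$ to $i$.

Let $H(i)$ be the probability of reaching $n$ from level $i$, and put $h=M(N\ge1)=m_0H(1)$. From level $1\le i<n$, the model moves up with probability $m_i/(m_i+m_{i-1})$. Harmonicity of $H$ therefore gives $m_i(H(i+1)-H(i))=h$. By Cauchy–Schwarz and (15),
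$$1\ge h\sum_{i=1}^{n-1}\frac1{m_i}\ge\frac{h(n-1)^2}{4y}.$$

*The divergence of $M$.* Conditional on $N\ge1$, the variable $N$ is geometric under $M$, with mean
$$m=y/h\ge(n-1)^2/4.$$
Hence
$$M(N\ge m)\ge h(1-1/m)^m\ge\frac h4\ge\frac{\epsilon n}{16Cm}.$$

Under $P$, the probability of returning to level $n$ is at most $\frac14+\frac34\cdot\frac13=\frac12$. Thus $P(N\ge m)\le\epsilon2^{1-m}$. For large $n$, (10) applies with $s=m/2$ and gives
$$12\epsilon nL(4n)=\beta\ge\frac{\epsilon n}{32C}L(m/2).$$

For large real $u$, take $n=\lfloor u/4\rfloor$. Then $L(4n)\le2L(u)$, since ψ is nondecreasing. We have found $w=m/2\ge u^2/200$ with $L(w)\le768C\,L(u)$. Applying this twice, with $A_1=(768C)^2$, shows that
$$\text{for every large }u\text{ there is }w\ge u^3\text{ with }L(w)\le A_1L(u).\tag{16}$$

### C. (b) Implies (a)

Iterating (16) gives a sequence with $w_{i+1}\ge w_i^3$ and $L(w_{i+1})\le A_1^{i+1}L(w_0)$. In particular, $L(w_{i+1})\le w_i$ for large $i$.

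For large $v$, choose $i$ with $w_i<4K(v)\le w_{i+1}$. Then (14) gives
$$\psi(v)\le64C\,K(v)^2=64C\big(v+\log(\psi(v)/\beta)\big)^2.$$
It follows that $\psi(v)=O(v^2)$, and so $K(v)\le2v$ for large $v$.

Now let $u,v$ be large with $v\le u^2$, and take $w$ from (16). Since $w\ge u^3\ge4K(v)$, inequality (14) yields
$$L(v)\le32C\,L(w)\le32CA_1L(u).$$
This is (1). ∎

### D. Equivalence of (d) and (e)

Clearly (d) implies (e). Assume (e), and first let $Q$ be supported on trajectories of length at most $n$.

Build a chain of horizon $N+n+1$ as follows. It chooses a time $i\in\{1,\dots,N\}$ uniformly and waits in private states until time $i$. It then runs $P$ from $x_0$ on states $(t,x)$, and idles after reaching $\dagger$. Its last step leads to a new terminal state. Call this chain $P'$, and define $Q'$ in the same way using $Q$. Then $D_\phi(Q',P')=D_\phi(Q,P)$.

At each time $n\le t\le N$, the transition counts of $Q'$ between states $(t,x)$ and $(t+1,y)$, with $x\ne\dagger$, equal $\mu(x,y)/N$. Its projection therefore agrees with $Q^{\rm M}$ at those times. Each fixed trajectory fits inside this time interval for a fraction $1-o(1)$ of the starting times. Since $\phi\ge0$, Fatou's lemma gives
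$$D_\phi(Q^{\rm M},P)\le\liminf_{N\to\infty}D_\phi((Q')^{\rm M},P')\le C\,D_\phi(Q,P).$$

For general $Q$, obtain $Q_n$ by moving the mass of $\{\tau>n\}$ to one fixed trajectory of positive probability. Since ϕ is finite and continuous, $D_\phi(Q_n,P)\to D_\phi(Q,P)$. The transition counts converge because $\mathbb E_Q\tau<\infty$, so $Q_n^{\rm M}(\xi)\to Q^{\rm M}(\xi)$ for every ξ. Another application of Fatou's lemma proves (d). This completes the proof of Theorem 1. ∎

### E. Proof of Proposition 1

For KL, equality follows from Lemma 1. Conversely, equality implies (b), so $\phi(x)/x\to\infty$ by Subsection A.

Given $z_0,z_2>0$, choose $z_1$ with $2\phi'(z_1)=\phi'(z_0)+\phi'(z_2)$. Consider a chain with three initial branches. The first has small probability and runs two fair trials, passing through a common state between them. On this branch, put $Z=z_i$ when there are $i$ successes.

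Choose the probabilities of the other two branches, and positive constant values of $Z$ on them, so that $\mathbb E_PZ=1$ and $\mathbb E_P\phi(Z)=\beta$. This is possible by continuity. Equal values give divergence below β, while superlinearity makes the divergence unbounded over two-point distributions with the required mean.

The cost $J=\phi'(Z)$ is additive along trajectories. For any other feasible density $Z'$, strict convexity gives
$$\mathbb E_P[(Z'-Z)J]<\mathbb E_P\phi(Z')-\mathbb E_P\phi(Z)\le0.$$
Thus $Z$ is the unique maximizer. The feasible Markov models form a compact set, so equality forces $ZP$ to be Markov.

The two trials are then independent under $ZP$, given the first branch, which means $z_1^2=z_0z_2$. Hence the continuous function $s\mapsto\phi'(e^s)$ preserves midpoints and is affine. Since $\phi(1)=\phi'(1)=0$, ϕ is a positive multiple of $\phi_{\rm KL}$. ∎

## APPENDIX C
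## PROOF OF THEOREM 2

Implicit constants in this appendix may depend on ϕ and β. We use the fact that a finite-horizon law proportional to a product of nonnegative transition weights is Markov. Its transition probabilities are obtained by normalizing with the total weight of the continuations from each state.

### A. Upper Bounds

Write $c_t=c(x_t,x_{t+1})$ and $Y_t=\mathbb E_P[\sum_{i\ge t}c_i\mid\mathcal F_{t+1}]$. Then $Y_t\ge c_t$, and $Y_t$ depends only on $(x_t,x_{t+1})$.

If $Z$ is a feasible density, then $Z'=\mathbb E_P[Z|x_t,x_{t+1}]$ is feasible by Jensen's inequality, and $Z'P$ is Markov. Nonnegativity of the costs gives $\mathbb E_P[Z'J]\ge\mathbb E_P[Z'Y_t]=\mathbb E_P[ZY_t]$. Therefore
$$R_\beta(J)\ge\max_t\rho_\beta(Y_t).\tag{17}$$
By subadditivity, $G_T\le T$ for every ϕ. For CVaR, $\rho_\beta(J)\le\eta\,\mathbb E_PJ$ also gives $G_T\le\eta$.

In part 3, put $q=p/(p-1)$. We claim that
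$$\rho_\beta(X)\asymp\|X\|_{L^q(P)}\qquad(X\ge0).\tag{18}$$
Feasible densities satisfy $\mathbb E_PZ^p\lesssim1$, so Hölder's inequality gives the upper bound. For the lower bound, let $V=(X/\|X\|_q)^{q-1}$, so that $\|V\|_p=1$. For $\theta\le1$, the density $1+\theta(V-\mathbb E_PV)$ is at least $\theta V$, and by convexity its divergence is $O(\theta)$. A small fixed θ proves (18).

Let $Y^*=\max_tY_t$. Stopping when the accumulated cost first exceeds $s$ gives Garsia's inequality
$$\mathbb E_P(J-s)^+\le\mathbb E_P[Y^*;J>s].$$
Integrate against $q(q-1)s^{q-2}ds$ and apply Hölder's inequality to obtain
$$\|J\|_q\le q\|Y^*\|_q\le qT^{1/q}\max_t\|Y_t\|_q.$$
Together with (17) and (18), this gives $G_T\lesssim T^{1/q}=T^{1-1/p}$.

### B. Lower Bounds in Parts 1 and 2

Run $n=\lfloor T/2\rfloor$ independent trials with success probability ε, passing through a common state after each trial. Let $J$ count the successes. The Markov models are exactly the product laws, with success probabilities $r_1,\dots,r_n$.

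For CVaR, $\rho_\beta(J)\ge\eta P(J\ge1)=(1-o(1))\eta n\epsilon$ as $\epsilon\to0$. Given a feasible Markov model, let $I=\{i:r_i>\epsilon\}$. The trajectory that succeeds exactly on $I$ has likelihood ratio at least $\prod_{i\in I}r_i/\epsilon$. Hence
$$1+\sum_{i\in I}(r_i/\epsilon-1)\le\prod_{i\in I}r_i/\epsilon\le\eta.$$
So $R_\beta(J)\le\epsilon(n+\eta-1)$, which proves part 1.

For part 2, take $\epsilon=1/n$. Applying (12) to the trajectory with $n$ successes gives $\rho_\beta(J)\ge n\beta/\bar\beta$. A product law $M$ with $\mathbb E_MJ=y$ has variance at most $y$, so
$$M(J\ge y/2)\ge1-4/y,\qquad P(J\ge y/2)\le2/y.$$
By (11), feasible values of $y$ are bounded independently of $n$. This proves part 2.

### C. Lower Bound in Part 3

Let $n=\lfloor(T-2)/4\rfloor\ge1$. The chain chooses $i\in\{1,\dots,n\}$ uniformly, waits in private states, and enters level 1 at time $2i$. From then on, the state records only the time and the level.

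From levels $1,\dots,n$, the chain moves up with probability $r$ and otherwise down. From level $n+1$ it moves down. At level 0 it idles until the horizon. Let $J$ count visits to level $n+1$.

Let $\xi_i$ be the trajectory that enters at time $2i$, goes straight to level $n+1$, and goes straight down. Each has probability $\epsilon=r^n(1-r)^n/n$. By (18),
$$\rho_\beta(J)\gtrsim(n\epsilon)^{1/q}.$$

Every other trajectory with $J>0$ has at least $n+1$ upward moves. For fixed $n$, these trajectories have total probability $O(r^{n+1})$. By Hölder's inequality, they contribute $o(\epsilon^{1/q})$ to the expected cost as $r\to0$, uniformly over the ball.

Let $M=ZP$ be a feasible Markov model. Since $Z$ is a product of transition weights, the law $\tilde M=Z^pP/\mathbb E_PZ^p$ is also Markov, and
$$M(\xi_i)\lesssim\epsilon^{1/q}\tilde M(\xi_i)^{1/p}.$$

For $i<j$, the trajectories $\xi_i$ and $\xi_j$ meet at time $n+i+j$ and level $n+1+i-j$. From there, one moves down and the other moves up. At least one of these moves has $\tilde M$-probability at most $1/2$. Assign a *loss* to the corresponding trajectory.

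Different pairs meet at different states, so a trajectory with λ losses has $\tilde M$-probability at most $2^{-\lambda}$. Any $k$ of the trajectories have at least $k(k-1)/2$ losses in total. The $k$-th smallest number of losses is therefore at least $(k-1)/2$, and
$$\sum_iM(\xi_i)\lesssim\epsilon^{1/q}\sum_{k\ge1}2^{-(k-1)/(2p)}\lesssim\epsilon^{1/q}.$$
Letting $r\to0$ gives $G_T\gtrsim n^{1/q}$. ∎

## APPENDIX D
## TECHNICAL LEMMAS

*Proof of Lemma 1.* Every state with $\mu(x)>0$ lies on a trajectory of positive $Q$-probability, and every transition of that trajectory has positive $M$-probability. These states, together with $\dagger$, form a closed set for $M$ in which $\dagger$ is always reachable. Hence $\mathbb E_M\tau<\infty$, and the equations
$$\mu(y)=\mathbf 1\{y=x_0\}+\sum_x\mu(x)M(y|x)$$
have a unique solution on these nonterminal states. The expected visit counts of both $Q$ and $M$ solve them, so the transition counts agree.

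Finally, $Q\ll M$, and $\log(dM/dP)$ is additive with bounded increments on the support of $M$. Its expectations under $Q$ and $M$ are therefore equal, which gives the identity. ∎

*Proof of Lemma 2.* Let $h(x)$ be the probability that $M$, started at $x$, visits the given set. Thus $h=1$ on the set, $h(\dagger)=0$ and $h(x_0)=M(E)$. For nonterminal $x$, put
$$g(x)=h(x)-\sum_yM(y|x)h(y).$$
Then $g\ge0$, and $g=0$ outside the set. Telescoping $h$ gives $\mathbb E_M\sum_{t<\tau}g(x_t)=M(E)$. Telescoping $h^2$ then gives
$$\mathbb E_M\sum_{t<\tau}(h(x_{t+1})-h(x_t))^2=-h(x_0)^2+2\mathbb E_M\sum_{t<\tau}h(x_t)g(x_t)\le2M(E).\tag{19}$$

Let σ be the first visit to the set or to $\dagger$, and write $M_t=M(\cdot|x_t)$. Since $g(x_t)=0$ for $t<\sigma$,
$$Q(E)-M(E)=\mathbb E_Q\sum_{t<\sigma}\sum_y(Q_t(y)-M_t(y))(h(y)-h(x_t)).$$
By Cauchy–Schwarz, this is at most $\sqrt{I_1I_2}$, where
$$I_1=\mathbb E_Q\sum_{t<\tau}\sum_y\big(\sqrt{Q_t(y)}-\sqrt{M_t(y)}\big)^2,$$
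$$I_2=2\,\mathbb E_Q\sum_{t<\tau}\sum_y(Q_t(y)+M_t(y))(h(y)-h(x_t))^2.$$

Squared Hellinger distance is at most KL divergence, so the chain rule gives $I_1\le D_{\rm KL}(Q,M)$. Since $Q$ and $M$ have the same transition counts, $I_2$ is four times the left side of (19). Thus $I_2\le8M(E)$. ∎

**Lemma 3.** *(Approximate Chain Rule) Under Assumptions 1 and 2 and condition (1), every law with $d=D_{\rm KL}(Q,P)<\infty$ satisfies (7).*

*Proof.* Expectations are under $Q$. Write $B=B^Q$, $S_t=\sum_{i<t\wedge\tau}\log r_i$ and $S=S_\tau=\log(dQ/dP)$. By (5), for $i=1,2$,
$$D_\phi(Q,P)\asymp d+\mathbb E[\Psi(S);S>i].\tag{20}$$

*Upper bound on $D_\phi$.* For $r\ge0$,
$$r\min(r,e)-2r+1\le6\phi_{\rm KL}(r).$$
On $[0,e]$ this follows from $\phi_{\rm KL}''\ge1/e$. For $r>e$ it follows by comparing derivatives. Hence $\mathbb E[\min(r_t,e)|\mathcal F_t]\le1+6k_t$.

The products $\prod_{i<t\wedge\tau}\min(r_i,e)e^{-6k_i}$ therefore form a nonnegative supermartingale. Its final value dominates $W=e^{S-6B}$, so $\mathbb EW\le1$. By (6),
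$$\mathbb E[W-1-\log W]\le6\mathbb EB-d\le11d.$$

Consider the event $\{S>2\}$. If $S\le12B$, then $\Psi(S)\lesssim\Psi(B)$. Otherwise $\log W>S/2>1$, and
$$\Psi(S)\lesssim e^{S/2}\le W\lesssim W-1-\log W.$$
Since $d\le\mathbb EB\lesssim\mathbb E\Psi(B)$, relation (20) gives $D_\phi(Q,P)\lesssim\mathbb E\Psi(B)$.

*Lower bound on $D_\phi$.* We first control $S^*=\max_t|S_t|$. Fix $s\ge2$.

Let $E$ consist of the trajectories having a prefix of positive $Q$-probability with $S_t<-s$. Summing over the shortest such prefixes gives $Q(E)\le e^{-s}P(E)$. Also $(\sqrt{P(E)}-\sqrt{Q(E)})^2\le d$. Thus $P(E)\le3d$ and $Q(E)\le3de^{-s}$.

At the first time σ with $S_\sigma>s$, we have $\mathbb E[e^{-(S-S_\sigma)}|\mathcal F_\sigma]\le1$. So $S>s-1$ with conditional probability at least $1-1/e$. Combining the two estimates,
$$Q(S^*>s)\le3de^{-s}+2Q(S>s-1).$$
Integration and (20) give
$$\mathbb E[\Psi(S^*);S^*>2]\lesssim D_\phi(Q,P).\tag{21}$$

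We now use Garsia's stopping argument [16]. For $s>0$, let σ instead be the first $t$ with $\sum_{i\le t}k_i+\sum_{i<t}j_i>s$. This is a stopping time, and $\{\sigma<\infty\}=\{B>s\}$. On this event,
$$B-s\le j_{\sigma-1}+\sum_{i\ge\sigma}(k_i+j_i).$$
By (6) and the conditional chain rule, the conditional expectation of the last sum is at most $2\mathbb E[S-S_\sigma|\mathcal F_\sigma]$. Since $j_{\sigma-1}\le2S^*$,
$$\mathbb E(B-s)^+\le6\,\mathbb E[S^*;B>s].$$

Integrate against $d\ell(s)$, which vanishes on $[0,2]$. This gives
$$\mathbb E\Psi(B)\le\ell(0)\mathbb EB+6\,\mathbb E[S^*\ell(B);B>1].$$
On $\{B>1,\ S^*\le2\}$, we have $S^*\ell(B)\lesssim B$. On $\{B>1,\ S^*>2\}$, inequality (4) gives $S^*\ell(B)\lesssim\Psi(S^*)+B$. By (6), (20) and (21), $\mathbb E\Psi(B)\lesssim D_\phi(Q,P)$. ∎
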